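# Determination of nonsmooth quasiconvex objectives by their subdifferentials: a sharp integral test

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many optimality conditions in quasiconvex multiobjective programming use subdifferentials which record only the normals to sublevel sets. We find exactly how much continuity is needed for these data to determine the objectives. Consider the coercive, strongly quasiconvex functions on $\mathbb R^n$, $n\ge2$, with a given concave local modulus of continuity $\omega$. Within this class, the Greenberg–Pierskalla subdifferential determines every function up to an increasing rescaling if and only if
$$\int_0^1\frac{dr}{\sqrt r\,\omega(r)}=\infty .$$
Thus the Hölder exponent $1/2$ suffices and no smaller one does, while $\sqrt r\,\log^\gamma(1/r)$ suffices exactly when $\gamma\le1$. If the competing function is only continuous, the exact condition is $\liminf_{r\downarrow0}\omega(r)/\sqrt r=0$. For objectives in the same class, the integral test also decides whether the weakly efficient solutions of a problem and of its subproblems, over convex feasible sets, determine Pareto dominance.

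**Keywords** Quasiconvex function · Multiobjective programming · Greenberg–Pierskalla subdifferential · Subdifferential determination · Recoverability of preferences

**Mathematics Subject Classification** 90C26 · 90C29 · 49J52 · 26B25

## 1 Introduction

This paper concerns a question shared by quasiconvex analysis, multiobjective programming and consumer theory: do the first-order data of an objective determine how it ranks the alternatives?

For convex functions the answer is classical. Two finite convex functions on $\mathbb R^n$ with the same subdifferential differ by a constant [11, Theorem 24.9]. In quasiconvex optimization one uses instead the Greenberg–Pierskalla subdifferential [6] and its variants [10]. These are cones of normals to sublevel sets, and they do not change under an increasing rescaling of the function. The most one can ask is that they determine the function up to such a rescaling.

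Kanzi and Soleimani-damaneh [8] obtained necessary and sufficient conditions for weak efficiency in terms of these cones. Their objectives are continuous and quasiconvex, and strongly quasiconvex in the necessary conditions. This raises the question whether the cones retain all the ordinal information in the problem. Can two problems have the same subdifferentials, and the same weakly efficient solutions on every convex feasible set, and still disagree about which of two points dominates the other? A related question comes from [8, Remark 2], where weighted sums are set aside because they need not be quasiconvex. Which vector objectives remain quasiconvex under every monotone scalarization?

In consumer theory the Greenberg–Pierskalla subdifferential is, up to sign, the inverse demand, and the first question is known as the recoverability problem. Mas-Colell [9] showed that two different continuous, monotone, convex preferences can generate the same demand. He also proved uniqueness for his class of Lipschitzian preferences, which have locally Lipschitz utility functions. Other uniqueness theorems assume that demand is Lipschitz in income; see Uzawa [13] and Hosoya [7]. Recently, De Pascale and Pegon [3] studied the quasiconvex counterpart of Rockafellar's theorem on cyclically monotone operators, and the maximality of normal cone operators. To the best of our knowledge, the boundary between the Lipschitz and the merely continuous case has not been located, even on the Hölder scale.

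We locate it for all concave moduli of continuity. Suppose that two continuous quasiconvex functions have a subgradient in common at each point. Suppose also that they satisfy a topological assumption, which holds for coercive functions on $\mathbb R^n$, $n\ge2$, and for nonincreasing functions on the positive orthant. We prove that they never rank two points in opposite ways, provided that

- both have a modulus $\omega$ with $\int_0^1 dr/(\sqrt r\,\omega(r))=\infty$, or
- one has a modulus $\omega$ with $\liminf_{r\downarrow0}\omega(r)/\sqrt r=0$.

Explicit coercive examples show that neither condition on $\omega$ can be weakened. For coercive, strongly quasiconvex objectives, the integral test then settles both multiobjective questions above (Theorem 3.4).

The square root appears because a convex curve leaves its tangent quadratically on average. This observation gives the second condition quickly, but it does not reach the exponent $1/2$. The integral test needs an argument over all scales, which is the main part of the paper. That argument ends with a summation of Stechkin's type [12], and is related in spirit to the gap sums for critical values in [1]. The examples adapt Beck's idea [2] of delaying a flow on a Cantor set of rest points; see also [4].

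Notation and elementary facts are collected in Sect. 2, and the results are proved in Sect. 3.

## 2 Preliminaries

Throughout, $n\ge2$ and $U\subseteq\mathbb R^n$ is a nonempty open convex set. We write $bd\,\Omega$ for the boundary of $\Omega$, and $\{f<t\}$ for $\{z\in U:f(z)<t\}$. Inequalities between vectors are componentwise.

**Definition 2.1** A function $f:U\to\mathbb R$ is called

i) quasiconvex if $f(\lambda a+(1-\lambda)b)\le\max\{f(a),f(b)\}$ for all $a,b\in U$ and $\lambda\in(0,1)$;

ii) strongly quasiconvex if this inequality is strict whenever $a\ne b$.

This is the terminology of [8]; no quadratic term is involved in ii). A function on $\mathbb R^n$ is coercive if its sublevel sets are bounded.

The Greenberg–Pierskalla and Penot subdifferentials of $f$ at $z$ are
$$\partial^{GP}f(z):=\{\xi: f(z')<f(z)\Rightarrow\xi^T(z'-z)<0\},$$
$$\partial^{P}f(z):=\{\xi: f(z')\le f(z)\Rightarrow\xi^T(z'-z)\le0\}.$$
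Let $f$ be continuous and quasiconvex. Its strict sublevel sets are open and convex, so $\partial^{GP}f(z)$ is nonempty, equals the star subdifferential, and contains $\partial^Pf(z)\setminus\{0\}$. It also contains the Plastria and Gutiérrez subdifferentials; see [8,10] for these notions.

For $F=(f_1,\dots,f_m)$ and $M\subseteq U$, consider the problem of minimizing $F$ over $M$. In [8], $M$ is a convex set described by quasiconvex constraints.

**Definition 2.2** A point $z\in M$ is weakly efficient if no $z'\in M$ satisfies $f_i(z')<f_i(z)$ for all $i$. The set of such points is denoted by $W(F,M)$. For nonempty $I\subseteq\{1,\dots,m\}$, we put $F_I:=(f_i)_{i\in I}$.

**Definition 2.3** Two continuous quasiconvex functions $f,g:U\to\mathbb R$ are compatible if $\partial^{GP}f(z)\cap\partial^{GP}g(z)\neq\emptyset$ for every $z\in U$.

Compatibility is weaker than equality of the subdifferentials. It has the following elementary reformulations, of which (c) is proper quasiconvexity in the sense of Ferro [5].

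**Proposition 2.1** *Let $f,g:U\to\mathbb R$ be continuous and quasiconvex, and let $F=(f,g)$. The following are equivalent.*

(a) *$f$ and $g$ are compatible.*

(b) *$\Psi\circ F$ is quasiconvex for every nondecreasing $\Psi:\mathbb R^2\to\mathbb R$.*

(c) *If $z\in[a,b]\subset U$, then $F(z)\le F(a)$ or $F(z)\le F(b)$.*

(d) *$f$ and $g$ have a common minimizer on every segment $[a,b]\subset U$.*

*Proof* A vector $\xi$ is a common subgradient at $z$ exactly when
$$z'\in U,\quad \xi^T(z'-z)\ge0\quad\Longrightarrow\quad F(z')\ge F(z).\tag{1}$$
If $z\in[a,b]$, one of the endpoints satisfies the premise of (1). Hence (a) implies (b). To get (c) from (b), let $\Psi(v)=0$ if $v\le F(a)$ or $v\le F(b)$, and $\Psi(v)=1$ otherwise. Under (c), the open set $\{f<f(z)\}\cup\{g<g(z)\}$ is convex and omits $z$, so separation gives (a).

Assume (c), and let $a'$ and $b'$ minimize $f$ and $g$, respectively, on a segment. The relatively closed sets $\{F\le F(a')\}$ and $\{F\le F(b')\}$ cover $[a',b']$, and both meet it. They therefore share a point of $[a',b']$, which proves (d). Conversely, if $z^*$ is a common minimizer on $[a,b]$, then $F\le F(a)$ on $[a,z^*]$ and $F\le F(b)$ on $[z^*,b]$. □

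**Definition 2.4** A modulus is a concave increasing bijection $\omega:[0,\infty)\to[0,\infty)$. We write $f\in C^\omega$ if for each compact $Z\subset U$ there is a constant $C$ with $|f(z)-f(z')|\le C\omega(\|z-z'\|)$ on $Z$. For $\omega(r)=r^\alpha$, $0<\alpha\le1$, we write $C^{0,\alpha}$.

The two conditions studied below are
$$\int_0^1\frac{dr}{\sqrt r\,\omega(r)}=\infty\tag{I}$$
and
$$\liminf_{r\downarrow0}\frac{\omega(r)}{\sqrt r}=0.\tag{L}$$
Put $\rho:=\omega^{-1}$. Tonelli's theorem gives
$$\int_0^1\frac{\sqrt{\rho(s)}}{s^2}\,ds=\int_0^{\rho(1)}\Big(\frac1{\omega(r)}-1\Big)\frac{dr}{2\sqrt r}.$$
Since $\rho$ is increasing, it follows that
$$\text{(I) holds}\iff\sum_{j\ge0}\sigma_j=\infty,\qquad\text{where }\ \sigma_j:=2^j\sqrt{\rho(2^{-j})}.\tag{2}$$

To pass from local to global conclusions, we use the following assumption on a pair $f,g$.

**Assumption A:**

(A1) For each $t$, the sets $U\cap bd\{f<t\}$ and $U\cap bd\{g<t\}$ are connected or empty.

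(A2) For all $a,b\in U$, some $z\in U$ satisfies $f(z)\ge f(b)$ and $g(z)\ge g(a)$.

*Remark 1* Assumption A holds for continuous, quasiconvex, coercive functions on $\mathbb R^n$. The nonempty boundaries are then homeomorphic to the sphere $S^{n-1}$, and any sufficiently distant $z$ satisfies (A2).

It also holds for continuous quasiconvex functions on the open positive orthant which are nonincreasing in each variable. There, each nonempty boundary meets every positive ray exactly once and is homeomorphic to an open simplex. In (A2) one takes the componentwise minimum of $a$ and $b$.

## 3 Main results

We begin with a lemma on sequences. It says that if an increasing sequence grows at most quadratically from a fixed proportion of its indices, then its smallest increments satisfy a summability condition.

**Lemma 3.1** *Let $N$ and $1/\kappa$ be powers of two with $\kappa N\ge32$. Let $y_1\le\dots\le y_{2N}$, let $B>0$, and let $E\subseteq\{1,\dots,N\}$ have at least $\kappa N$ elements. Assume that*
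$$y_{i+q}-y_i\le B^2q^2,\qquad i\in E,\quad 1\le q\le N/8.\tag{3}$$
*Put $\lambda_q:=\min_{1\le i\le N}(y_{i+q}-y_i)$. Then*
$$\sum_{q=1,2,4,\dots,\kappa N/32}\frac{\sqrt{\lambda_q}}{q}\le\frac{32B}{\kappa}.$$

*Proof* For $i\in E$, let $\ell(i)$ be the distance from $i$ to the next element of $E$, with $\ell(\max E):=N$. Arrange these numbers as $\ell_1\ge\ell_2\ge\cdots$, followed by zeros. Their sum is at most $2N$, so $\ell_{16}\le N/8$.

Fix one of the listed values of $q$, and put $\nu:=\kappa N/(2q)\ge16$. Call the elements of $E$ corresponding to $\ell_1,\dots,\ell_\nu$ large. They include $\max E$, and every other element has $\ell(i)\le N/8$.

At most $q\nu=\kappa N/2$ elements $i\in E$ have a large element in $[i,i+q)$. At least $q\nu$ elements remain, and for each of them (3) gives
$$\lambda_q\le y_{i+q}-y_i\le B^2\sum_{i'\in E\cap[i,i+q)}\ell(i')^2 .$$
Add these inequalities. Each $i'$ occurs at most $q$ times, so $\nu\lambda_q\le B^2\sum_{i>\nu}\ell_i^2$. With $\mu$ running over powers of two, we obtain
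$$\frac{\sqrt{\lambda_q}}q\le\frac{2B}{\kappa N}\Big(\nu\sum_{\mu\ge\nu}\mu\ell_\mu^2\Big)^{1/2}\le\frac{2B}{\kappa N}\sum_{\mu\ge\nu}\sqrt{\nu\mu}\,\ell_\mu .$$
As $q$ varies, $\nu$ runs over distinct powers of two. The result follows from $\sum_{\nu\le\mu}\sqrt\nu\le4\sqrt\mu$ and $\sum_\mu\mu\ell_\mu\le2\sum_i\ell_i\le4N$. □

The next theorem is the core of the paper. It does not need Assumption A, and it allows the functions to have flat parts.

**Theorem 3.1** *(**Local rigidity**) Let $f,g:U\to\mathbb R$ be compatible. Assume one of the following.*

(H1) *Both functions belong to $C^\omega$ for a modulus satisfying* (I).

(H2) *One of the functions belongs to $C^\omega$ for a modulus satisfying* (L).

*Then $f$ and $g$ are locally constant on $U\cap bd\{f+g<t_0\}$, for every $t_0\in\mathbb R$.*

*Proof* Put $F=(f,g)$ and $h=f+g$. By Proposition 2.1, $h$ is quasiconvex. Fix $z_0\in U\cap bd\{h<t_0\}$. Since $h=t_0$ on this boundary, it is enough to treat $f$.

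**Step 1: Reduction to a family of concave curves.** Choose $w\in U$ and $t_1$ with $h(w)<t_1<t_0$, and put $e:=(z_0-w)/\|z_0-w\|$. A ray starting in an open convex set meets its boundary at most once. So we can choose $H>\|z_0-w\|$ such that $w+He$ lies in $U$ and outside the closure of $\{h<t_0\}$. For small $\eta>0$, the cylinder
$$Z:=\{w+v+ye:\ v\perp e,\ \|v\|\le2\eta,\ 0\le y\le H\}$$
lies in $U$, its bottom lies in $\{h<t_1\}$, and its top misses the closure of $\{h<t_0\}$.

Fix a unit vector $e'\perp e$, and write $(x,y)$ for the point $w+xe'+ye$. For $t\in[t_1,t_0]$ and $|x|\le2\eta$, we have
$$\{y\in[0,H]:h(x,y)<t\}=[0,Y_t(x))$$
for some $Y_t(x)\in(0,H)$. The function $Y_t$ is concave, $Y_t(x)$ increases with $t$, and $h(x,Y_t(x))=t$.

Put $k(t,x):=f(x,Y_t(x))$. Every point of $bd\{h<t_0\}$ near $z_0$ lies on the graph of $Y_{t_0}$ for some choice of $e'$, and each such graph contains $z_0$. Hence it suffices to prove that
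$$k(t_0,\cdot)\ \text{is constant on }[-\eta,\eta].\tag{4}$$

Let $p_t$ be the right derivative of $-Y_t$. For $|x|\le\eta$, the number $p_t(x)$ is nondecreasing in $x$, Borel measurable in $t$, and at most $H/\eta$ in absolute value. We claim that
$$(x',y')\in U,\quad y'\ge Y_t(x)-p_t(x)(x'-x)\quad\Longrightarrow\quad F(x',y')\ge F(x,Y_t(x)).\tag{5}$$
Let $\xi$ be a common subgradient at $z=(x,Y_t(x))$. By (1), $\xi^T(z'-z)<0$ whenever $h(z')<t$. If $Y_t$ is differentiable at $x$, the restriction of $\xi$ to our plane is therefore a positive multiple of $(p_t(x),1)$, and (5) follows from (1). For any other $x$, approach it from the right by points of differentiability, and use the continuity of $F$ and the right continuity of $p_t$.

From now on, all abscissas lie in $[-\eta,\eta]$. Let $t\le t'$. By (5), the increments of $f$ and $g$ from $(x,Y_t(x))$ to $(x,Y_{t'}(x))$ are nonnegative. Their sum is $t'-t$, so
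$$0\le k(t',x)-k(t,x)\le t'-t.\tag{6}$$

Next, given $t,x,x'$, consider the point $z^*:=(x',\,Y_t(x)-p_t(x)(x'-x))$ on the tangent at $x$. By concavity, it lies above $(x',Y_t(x'))$ at a distance of at most
$$\Delta_t(x,x'):=(x'-x)\big(p_t(x')-p_t(x)\big).$$
If $z^*\in Z$, then (5), applied at $x$ and at $x'$, gives
$$F(z^*)\ge F(x,Y_t(x))\quad\text{and}\quad F(z^*)\ge F(x',Y_t(x')).\tag{7}$$
Since $f+g=t$ at both points on the right, (7) implies $h(z^*)\ge t+|k(t,x)-k(t,x')|$. Consequently, for $0\le s\le t_0-t$,
$$|k(t,x)-k(t,x')|\ge s\quad\Longrightarrow\quad Y_{t+s}(x')-Y_t(x')\le\Delta_t(x,x').\tag{8}$$
If $z^*\notin Z$, then $z^*$ lies above the top of $Z$, and (8) holds because $Y_{t+s}<H$. The roles of $x$ and $x'$ in (8) can be interchanged.

**Step 2: Proof under (H2).** By symmetry, assume $f\in C^\omega$. Divide an interval $[x,x']$ into $N$ equal parts, by points $x_0,\dots,x_N$. For large $N$, the points $z^*$ associated with $t_0$ and adjacent division points lie in $Z$. Thus (7), used in both directions, yields
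$$|k(t_0,x_{i+1})-k(t_0,x_i)|\le C\omega\big(\Delta_{t_0}(x_i,x_{i+1})\big).$$
The numbers $\Delta_{t_0}(x_i,x_{i+1})$ have sum at most $4H/N$. By concavity of $\omega$,
$$|k(t_0,x')-k(t_0,x)|\le CN\omega(4H/N^2).$$
Take $N=\lceil\sqrt{4H/r}\,\rceil$, and let $r\downarrow0$ along a sequence realizing (L). This proves (4).

**Step 3: Tiles.** Now assume (H1), and suppose that (4) fails. After multiplying $\omega$ by a constant, we have $|h(z)-h(z')|\le\omega(\|z-z'\|)$ on $Z$. Then
$$Y_{t+s}(x)-Y_t(x)\ge\rho(s).\tag{9}$$
We will show that $\sum_j\sigma_j<\infty$, contrary to (2).

A *tile of size $r$* is a pair of intervals $I=[\tau,\tau+r]$ and $J=[x_-,x_+]\subseteq[-\eta,\eta]$, with $t_1\le\tau\le t_0-2r$, such that
$$|k(t,x_+)-k(t,x_-)|\ge r\qquad\text{for all }t\in I.$$
Define its average turning $\Pi$ and its cost $T$ by
$$\Pi(I,J):=\frac1r\int_I\big(p_t(x_+)-p_t(x_-)\big)\,dt,\qquad T(I,J):=\sqrt{|J|\,\Pi(I,J)}.$$
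Put
$$d_j:=2^j\inf\{T(I,J):(I,J)\text{ is a tile of size }2^{-j}\},$$
where $\inf\emptyset=\infty$. Averaging (8) and (9) over $I$, with $s=r$, gives $T(I,J)^2\ge\rho(r)$. Therefore
$$d_j\ge\sigma_j>0.\tag{10}$$
Since (4) fails, $k(t_0,\cdot)$ has different values at the endpoints of some interval $J$. By (6), $([t_0-2r,t_0-r],J)$ is a tile for all small $r$. Hence $d_{j_0}<\infty$ for some $j_0\ge0$.

The key estimate is the following: for every integer $l\ge0$,
$$d_j<\infty,\quad d_{j+l}\ge d_j/2\quad\Longrightarrow\quad\sigma_j+\dots+\sigma_{j+l}\le2^{22}d_j.\tag{11}$$
Assume it for the moment. Define $j_{\mu+1}$ as the least $j>j_\mu$ with $d_j<d_{j_\mu}/2$. If there is none, put $j_{\mu+1}=\infty$ and stop. By (11),
$$\sum_{j_\mu\le j<j_{\mu+1}}\sigma_j\le2^{22}d_{j_\mu}\le2^{22-\mu}d_{j_0}.$$
Summing over $\mu$ gives the required contradiction. It remains to prove (11).

**Step 4: Subdivision of a nearly optimal tile.** Monotonicity of $\rho$ and (10) give $\sigma_{j+i}\le2^id_j$. Thus
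$$\sigma_j+\dots+\sigma_{j+15}\le2^{16}d_j,\tag{12}$$
and we may assume $l\ge16$. Put $r:=2^{-j}$, $N:=2^l$ and $\delta:=r/N$. Choose a tile $(I,J)$ of size $r$ with cost $T\le2d_jr$. By the hypothesis of (11), every tile of size $\delta$ has cost at least
$$d_j\delta/2\ge T/(4N).\tag{13}$$

Write $\tau_i:=\tau+i\delta$, and divide $I$ into the rows $I_i:=[\tau_i,\tau_{i+1}]$, $0\le i<N$. The continuous function $k(\tau_i,\cdot)$ changes by at least $r$ between the endpoints of $J$. So there are points
$$x_-=x_{i,0}<x_{i,1}<\dots<x_{i,N/2}\le x_+$$
with $k(\tau_i,x_{i,\nu})=k(\tau_i,x_-)\pm2\nu\delta$, where the sign depends only on $i$.

By (6), for $t\in I_i$, any increment of $k(t,\cdot)$ differs from the corresponding increment of $k(\tau_i,\cdot)$ by at most $\delta$. Hence each $J_{i\nu}:=[x_{i,\nu},x_{i,\nu+1}]$, $0\le\nu<N/2$, forms with $I_i$ a tile of size $\delta$. Put
$$\alpha_{i\nu}:=\frac{|J_{i\nu}|}{|J|},\qquad\beta_{i\nu}:=\frac{\Pi(I_i,J_{i\nu})}{\Pi(I,J)}.$$
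The functions $p_t$ are nondecreasing, and an average over $I$ is the mean of the averages over the rows. Together with (13), this gives
$$\sum_{i,\nu}(\alpha_{i\nu}+\beta_{i\nu})\le2N,\qquad\alpha_{i\nu}\beta_{i\nu}\ge\frac1{16N^2}.\tag{14}$$

Among the $N^2/4$ pairs $(i,\nu)$ with $\nu<N/4$, call a pair *good* if
$$\sum_{\nu'=\nu}^{\nu+q-1}(\alpha_{i\nu'}+\beta_{i\nu'})\le\frac{16q}N\qquad\text{for all }1\le q\le N/4,\tag{15}$$
and *bad* otherwise. In each row, take the leftmost bad pair and a block of indices starting there which violates (15). Repeat with the first bad pair beyond this block, and so on. The resulting blocks are disjoint and cover all bad pairs. By (14), their total length over all rows is at most $(N/16)\cdot2N=N^2/8$. So at least $N^2/8$ pairs are good.

A good pair has $\beta_{i\nu}\le16/N$, and hence $\alpha_{i\nu}\ge1/(256N)$ by (14). The intervals $J_{i\nu}$ of the good pairs thus have total length at least $\kappa N|J|$, where $\kappa:=2^{-11}$. Consequently some $x\in J$ lies in the interiors of at least $\kappa N$ of them. These intervals belong to different rows.

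**Step 5: The vertical line through $x$.** Put $y_i:=Y_{\tau_i}(x)$ for $1\le i\le2N$. These numbers are defined because $\tau+2r\le t_0$.

Let $(i,\nu)$ be one of the good pairs just selected, and let $2\le q\le N/4$. The values of $k(\tau_i,\cdot)$ at $x_{i,\nu}$ and $x_{i,\nu+q}$ differ by $2q\delta$. At one of these two points, say $x'$, the value therefore differs from $k(\tau_i,x)$ by at least $q\delta$. Hence
$$|k(t,x')-k(t,x)|\ge(q-1)\delta\qquad\text{for all }t\in I_i.$$
Both $x$ and $x'$ lie in $[x_{i,\nu},x_{i,\nu+q}]$. So (8) gives, for all $t\in I_i$,
$$y_{i+q-1}-y_{i+1}\le Y_{t+(q-1)\delta}(x)-Y_t(x)\le\Delta_t(x_{i,\nu},x_{i,\nu+q}).$$
Average over $I_i$, and use (15) with the arithmetic–geometric mean inequality:
$$y_{i+q-1}-y_{i+1}\le T^2\Big(\sum_{\nu'=\nu}^{\nu+q-1}\alpha_{i\nu'}\Big)\Big(\sum_{\nu'=\nu}^{\nu+q-1}\beta_{i\nu'}\Big)\le\Big(\frac{8Tq}N\Big)^2.$$

Let $E$ consist of the numbers $i+1$, for the selected rows $i$. Replacing $q$ by $q+2$, which is at most $3q$, we see that (3) holds with $B=24T/N$. Moreover, $\lambda_q\ge\rho(q\delta)$ by (9), and $\kappa N/32=2^{l-16}$. Lemma 3.1 now yields
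$$\sigma_{j+16}+\dots+\sigma_{j+l}=\sum_{q=1,2,4,\dots,2^{l-16}}\frac{\sqrt{\rho(q\delta)}}{q\delta}\le\frac{768\,T}{\kappa r}\le3\cdot2^{20}d_j.$$
Adding (12) proves (11), and the theorem follows. □

Theorem 3.2 turns this local statement into a global one.

**Theorem 3.2** *(**Determination**) Let $f,g:U\to\mathbb R$ be compatible and satisfy Assumption A. Under either* (H1) *or* (H2),
$$f(a)<f(b)\quad\Longrightarrow\quad g(a)\le g(b),\qquad a,b\in U.\tag{16}$$
*If, in addition, neither function has a local maximizer, then $g=\theta\circ f$ for a continuous strictly increasing function $\theta$ on $f(U)$. This applies in particular when both functions are strongly quasiconvex.*

*Proof* Suppose that $f(a)<f(b)$ and $g(b)<g(a)$. We first show that the image of $F=(f,g)$ contains the open rectangle
$$R:=(f(a),f(b))\times(g(b),g(a)).$$
Let $(u,v)\in R$, and put $A:=\{f<u\}$ and $B:=\{g<v\}$. Then $a\in A\setminus B$ and $b\in B\setminus A$. A common minimizer $z$ of $f$ and $g$ on $[a,b]$ belongs to $A\cap B$. So the segment $[z,b]\subset B$ meets $bd\,A$, and the segment $[z,a]\subset A$ meets $bd\,B$.

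If the two boundaries had no common point in $U$, then (A1) would give $U\cap bd\,A\subseteq B$ and $U\cap bd\,B\subseteq A$. The set $A\cup B$ would be open and closed in $U$, hence equal to $U$, contrary to (A2). So the boundaries have a common point in $U$, and there $F=(u,v)$.

Put $h=f+g$. Only countably many level sets of $h$ have interior points. Choose $t$ such that $\{h=t\}$ has empty interior and the line $u+v=t$ meets $R$. Then $\{h<t\}\neq\emptyset$, so the convex set $\{h\le t\}$ lies in the closure of its interior. The set $\{h<t\}$ is dense in this interior. Hence
$$\{h=t\}=U\cap bd\{h<t\}.$$
By Theorem 3.1, $f$ is locally constant on this set, so it takes only countably many values there. This contradicts $R\subseteq F(U)$ and proves (16).

For the last assertion, let $f(a)<f(b)$. By (16), $g\le g(b)$ on the neighborhood $\{f<f(b)\}$ of $a$. As $a$ is not a local maximizer of $g$, we get $g(a)<g(b)$. The converse implication holds by symmetry. Thus $\theta(f(z)):=g(z)$ defines a strictly increasing bijection between the intervals $f(U)$ and $g(U)$, and such a map is continuous. □

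We record three comments on Theorem 3.2.

(1) It applies whenever $f$ and $g$ share at each point a star, Plastria, Gutiérrez or nonzero Penot subgradient, since all of these belong to $\partial^{GP}$.

(2) Let $u$ be a continuous quasiconcave utility on the open positive orthant, strictly increasing in each variable. A bundle $z$ is demanded at prices $p$ and income $p^Tz$ exactly when $-p\in\partial^{GP}(-u)(z)$. By Remark 1, two such utilities with the same demand represent the same preferences if both are locally $1/2$-Hölder. The same is true if just one of them is locally Hölder with an exponent above $1/2$. No lower bound on slopes and no regularity of demand is required; compare [7,9,13].

(3) Neither part of Assumption A can be dropped, even for convex functions, as Examples 1 and 2 show.

*Example 1* On $\mathbb R^n$, let $f(z)=|z_1|$ and $g(z)=\max\{3z_1,-z_1\}$. On any segment, a point with the least $|z_1|$ minimizes both, so they are compatible. Here (A2) holds and (A1) fails. Points with $z_1=1$ and $z_1=-2$ violate (16).

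*Example 2* The functions $f(z)=\max\{z_1,0\}$ and $g(z)=\max\{-z_1,0\}$ are compatible for the same reason. Now (A1) holds, while (A2) and (16) fail.

We next show that both (I) and (L) are optimal.

**Theorem 3.3** *(**Sharpness**) There exist continuous, coercive, strongly quasiconvex functions $f,g:\mathbb R^n\to\mathbb R$ and points $a,b$ such that*
$$\partial^{GP}f=\partial^{GP}g,\qquad\partial^Pf=\partial^Pg,\qquad f(b)<f(a),\qquad g(a)<g(b).$$
*They can be chosen to satisfy either of the following.*

(i) *$f,g\in C^\omega$, for any prescribed modulus $\omega$ violating* (I).

(ii) *$f\in C^{0,1/2}$ and $g\in C^{0,\beta}$, for any prescribed $\beta\in(0,1/2)$.*

*Proof* Let $K\subset[0,\Lambda]$ be a compact nowhere dense set containing $0$ and $\Lambda$. Let $c:\mathbb R\to[0,1]$ be continuous, nondecreasing and constant on each component of $\mathbb R\setminus K$, with $c(0)=0$ and $c(\Lambda)=1$. These data will be specified below. The function
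$$\psi(\tau):=(\Lambda+1)^2+\int_0^\tau\operatorname{dist}(s,K)\,ds$$
is an increasing bijection of $\mathbb R$ with $1$-Lipschitz derivative. Put $\varphi:=\psi^{-1}$, and define
$$f(z):=\varphi(\|z\|^2)-z_1,\qquad g(z):=f(z)+c\big(\varphi(\|z\|^2)\big).\tag{17}$$

The number $f(z)-t$ has the same sign as
$$H_t(z):=\|z\|^2-\psi(t+z_1).$$
Since $\psi'$ is $1$-Lipschitz, $H_t$ is continuously differentiable and strongly convex. It follows that $f$ is coercive and strongly quasiconvex. For $t=f(z)$, we have
$$\nabla H_t(z)=V(z):=2z-\operatorname{dist}\big(\varphi(\|z\|^2),K\big)\,e_1,$$
where $e_1$ is the first coordinate vector. If $V(z)=0$, then $z$ is the unique minimizer of $f$, and both subdifferentials equal $\mathbb R^n$. Otherwise,
$$\partial^{GP}f(z)=\{\lambda V(z):\lambda>0\},\qquad\partial^Pf(z)=\{\lambda V(z):\lambda\ge0\}.$$

To treat $g$, put $\chi(\tau):=\tau+c(\tau)$ and $\tilde\psi:=\psi\circ\chi^{-1}$, so that $g(z)=\tilde\psi^{-1}(\|z\|^2)-z_1$. The homeomorphism $\chi$ is a translation on each component of $\mathbb R\setminus K$. Hence, for $\tau\notin K$,
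$$\tilde\psi'(\chi(\tau))=\operatorname{dist}(\tau,K)=\operatorname{dist}(\chi(\tau),\chi(K)).\tag{18}$$
This also holds for $\tau\in K$, because $\chi^{-1}$ is $1$-Lipschitz and $\psi'(\tau)=0$. Thus $\tilde\psi'$ is $1$-Lipschitz, and the preceding argument applies to $g$. By (18), it produces the same vector $V(z)$. So the subdifferentials of $f$ and $g$ coincide.

Since $n\ge2$, we can choose $a$ and $b$ with
$$\|a\|^2=\psi(0),\quad a_1=0,\qquad\|b\|^2=\psi(\Lambda),\quad b_1=\Lambda+\tfrac12 .$$
Then $f(a)=g(a)=0$, $f(b)=-\frac12$ and $g(b)=\frac12$.

It remains to choose $K$ and $c$. We use the following observation. Suppose that $K$ is covered by finitely many intervals of length $L$, separated by gaps of length at least $\ell$. Then any interval of length $L+2\ell$ contains an open interval of length $\ell$ disjoint from $K$. Therefore
$$|\tau-\tau'|\ge L+2\ell\quad\Longrightarrow\quad|\psi(\tau)-\psi(\tau')|\ge\ell^2/4.\tag{19}$$

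(i) Put $\ell_j:=\sqrt{\rho(2^{-j})}$ and $\Lambda:=1+\sum_{j\ge0}2^j\ell_j$. This sum is finite by (2). Start from $[0,\Lambda]$, and at step $j=0,1,\dots$ remove the open middle interval of length $\ell_j$ from each of the $2^j$ intervals present. Before step $j$, these intervals have length
$$L_j=2^{-j}\Big(1+\sum_{i\ge j}2^i\ell_i\Big)\in(\ell_j,\Lambda2^{-j}],$$
and the gaps between them have length at least $\ell_j$. The limit set $K$ is nowhere dense and has Lebesgue measure $1$. Let $c(\tau)$ be the measure of $K\cap(-\infty,\tau]$. This function is $1$-Lipschitz.

If $3\Lambda2^{-j}\le|\tau-\tau'|<6\Lambda2^{-j}$, then (19) gives $4|\psi(\tau)-\psi(\tau')|\ge\rho(2^{-j})$. Since $\omega(4r)\le4\omega(r)$, we obtain
$$|\tau-\tau'|\le24\Lambda\,\omega\big(|\psi(\tau)-\psi(\tau')|\big)\qquad\text{whenever }|\tau-\tau'|<6\Lambda .$$
Hence $\varphi$ has local modulus $\omega$, and (17) gives $f,g\in C^\omega$.

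(ii) Put $\Lambda:=1$ and $\vartheta:=2^{-1/(2\beta)}<1/2$. Let $K$ be the symmetric Cantor set with ratio $\vartheta$. Let $c$ be its Cantor function, which is Hölder with exponent $\log2/\log(1/\vartheta)=2\beta$. Applying (19) with $L=\vartheta^j$ and $\ell=(1-2\vartheta)\vartheta^j$ shows that $\varphi$ is locally $1/2$-Hölder. By (17), $f\in C^{0,1/2}$ and $g\in C^{0,\beta}$. □

Theorems 3.2 and 3.3 give the following classification.

**Corollary 3.1** *Consider pairs of continuous, coercive, strongly quasiconvex functions $f,g$ on $\mathbb R^n$ with $\partial^{GP}f=\partial^{GP}g$. The assertion that $g$ is a strictly increasing function of $f$ holds*

(i) *for all such pairs with $f,g\in C^\omega$ if and only if* (I) *holds;*

(ii) *for all such pairs with $f\in C^\omega$ if and only if* (L) *holds;*

(iii) *for all such pairs with $f\in C^{0,\alpha}$ and $g\in C^{0,\beta}$ if and only if $\max\{\alpha,\beta\}>1/2$ or $\alpha=\beta=1/2$.*

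*Proof* Sufficiency follows from Theorem 3.2 and Remark 1, since $\sqrt r$ satisfies (I) and $r^\alpha$ satisfies (L) for $\alpha>1/2$. Necessity in (i) is Theorem 3.3(i). If (L) fails, then $C^{0,1/2}\subseteq C^\omega$, so Theorem 3.3(ii) gives necessity in (ii). It also gives necessity in (iii), after interchanging $f$ and $g$ if needed. □

*Remark 2* A modulus equal to $\sqrt r\,\log^\gamma(1/r)$ near zero satisfies (I) exactly when $\gamma\le1$, and (L) exactly when $\gamma<0$. For $0\le\gamma\le1$, therefore, every function in Corollary 3.1 with this modulus is determined within its own class, but some are not determined among all continuous ones.

We now return to the two multiobjective questions of Sect. 1. Let $\mathcal Q_\omega$ denote the class of coercive, strongly quasiconvex functions on $\mathbb R^n$ which belong to $C^\omega$.

**Theorem 3.4** *(**Weak efficiency and scalarization**) Let $m\ge2$ and let $\omega$ be a modulus. The following are equivalent.*

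(a) *$\omega$ satisfies* (I).

(b) *Whenever $F,G\in\mathcal Q_\omega^m$ satisfy $W(F_I,M)=W(G_I,M)$ for all nonempty $I\subseteq\{1,\dots,m\}$ and all convex $M$, one has $W(F,M)=W(G,M)$ for every set $M\subseteq\mathbb R^n$.*

(c) *Whenever $F\in\mathcal Q_\omega^m$ and $\Psi\circ F$ is quasiconvex for all nondecreasing $\Psi:\mathbb R^m\to\mathbb R$, the image $F(\mathbb R^n)$ is totally ordered by $\le$.*

*Under* (a), *the maps $F$ and $G$ in* (b) *induce the same Pareto order. If* (a) *fails, they can be chosen so that one point strictly dominates another for $F$ and is strictly dominated by it for $G$.*

*Proof* Assume (a). In (b), take $I=\{i\}$ and let $M$ range over segments. By Proposition 2.1, $f_i$ and $g_i$ are compatible. Theorem 3.2 gives $g_i=\theta_i\circ f_i$ with $\theta_i$ strictly increasing. So $F$ and $G$ induce the same Pareto order, and (b) holds. In (c), Proposition 2.1 shows that any two components of $F$ are compatible. By (16), they never rank two points in opposite ways, and so the image is totally ordered.

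Now assume that (a) fails, and take $f,g,a,b$ from Theorem 3.3(i). By Proposition 2.1, the map $(f,g,\dots,g)$ violates (c).

For (b), take any affine bijections $S_1,\dots,S_m$ of $\mathbb R^n$ fixing $a$ and $b$, and put $f_i:=f\circ S_i$ and $g_i:=g\circ S_i$. These functions belong to $\mathcal Q_\omega$. On each segment, $f_i$ and $g_i$ have the same unique minimizer.

Let $M$ be convex and $z\in M\setminus W(F_I,M)$. Choose $z'\in M$ with $f_i(z')<f_i(z)$ for all $i\in I$. For each such $i$, the common minimizer $z^i$ of $f_i$ and $g_i$ on $[z,z']$ differs from $z$. Strong quasiconvexity gives $g_i<g_i(z)$ on $(z,z^i]$. So points of $(z,z']$ close to $z$ improve all the $g_i$, $i\in I$, and $z\notin W(G_I,M)$. By symmetry, $W(F_I,M)=W(G_I,M)$.

On the other hand, $f_i(b)<f_i(a)$ and $g_i(a)<g_i(b)$ for all $i$. Hence $W(F,\{a,b\})=\{b\}$, whereas $W(G,\{a,b\})=\{a\}$. □

We end with two limits of these results. For two different moduli, we have a complete answer only on the Hölder scale and when one function is merely continuous. Also, Theorem 3.3 gives equality of the Greenberg–Pierskalla, star and Penot subdifferentials only. It makes no such claim for those of Plastria and Gutiérrez, which depend on the function values.
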